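# Regularized linear autoencoders stay ill-conditioned, even under Kronecker preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-uniform $\ell_2$ regularization makes a linear autoencoder (LAE) learn ordered principal components, at the price of a Hessian condition number of order $k^2$ in the latent dimension $k$ [1]. We determine how much of this price structured preconditioning can remove. For roughly evenly spaced spectra, a preconditioner that is a sum of arbitrarily many Kronecker products of symmetric matrices gains only a constant factor. This class contains the preconditioners of Adam, K-FAC, Shampoo, SOAP and Muon. If one instead models the curvature by a sum of $r$ such products and inverts the model exactly, the best condition number is $\Theta(k^2/r+k^{2/3})$. The lower bounds hold for every choice of penalty weights, and the matching construction is explicit. We also show that whenever a rotation symmetry is broken with strength $\epsilon\to0$, a curvature model needs all $k(k+1)/2$ possible terms to avoid a condition number of order $1/\epsilon$.

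## 1 Introduction

Most optimizers for neural networks counter ill-conditioning with a diagonal or Kronecker-factored preconditioner. Their success is usually measured by the training loss. Much less is known about whether they help along the nearly flat directions that determine the learned representation.

LAEs offer a precise version of this question. Bao, Lucas, Sachdeva and Grosse [1] proved that penalizing the latent units unequally selects the ordered principal components. They also showed that rotating the latent space barely changes this objective, which forces a condition number of $\Omega(k^2)$. In their experiments, Adam helped but still scaled poorly with $k$. Their bound does not address this observation, because it compares curvatures in the Euclidean metric, and a preconditioner changes the metric.

We ask how far the bound can be lowered by the best structured preconditioner $P$, chosen with full knowledge of the data. One can impose the structure on $P$ itself, or on a curvature model $M=P^{-1}$. For a single Kronecker product the two choices coincide. For sums they give different answers, shown here for roughly evenly spaced spectra and symmetric factors.

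| Preconditioning | Best condition number |
|---|---|
| None [1] | $\Omega(k^2)$ |
| $P$ is a sum of any number of Kronecker products | $\Theta(k^2)$ |
| $P^{-1}$ is a sum of $r$ Kronecker products | $\Theta(k^2/r+k^{2/3})$ |

The obstruction is visible with two latent units. A rotation changes the weights $(i,j)$ and $(j,i)$ with opposite signs, and has little curvature. A shear changes them with equal signs, and has a lot. A sum of symmetric Kronecker products can distinguish these motions only by coupling the weights $(i,i)$ and $(j,j)$ just as strongly. In a preconditioner, this side effect destabilizes the update. In a curvature model it is harmless for one pair, but it accumulates over pairs and produces the exponent $2/3$.

We make four contributions. 1) We prove the $\Omega(k^2)$ bound for all structured preconditioners, and an iteration lower bound when they are chosen adaptively (Section 4). 2) We prove the $\Omega(k^2/r+k^{2/3})$ bound for curvature models (Section 5.1). 3) We construct models that attain it for every $r$ (Section 5.2). 4) We extend the lower bounds to nested dropout and to general models with a weakly broken rotation symmetry (Section 6).

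## 2 Preliminaries

Let $X\in\mathbb R^{m\times n}$ be centered data and let $2\le k<m$. The covariance $\Sigma=\frac1nXX^\top$ has eigenvalues $s_i=\sigma_i^2$, with $s_1>\dots>s_k>s_{k+1}\ge\dots\ge s_m\ge0$. The columns of $U$ are its top $k$ eigenvectors. For an encoder $W_1\in\mathbb R^{k\times m}$ and a decoder $W_2\in\mathbb R^{m\times k}$, the objective is

$$\mathcal L=\tfrac1{2n}\|X-W_2W_1X\|_F^2+\tfrac12\|\Lambda^{1/2}W_1\|_F^2+\tfrac12\|W_2\Lambda^{1/2}\|_F^2, \tag{1}$$

where $\Lambda=\mathrm{diag}(\lambda_i)$ and $0<\lambda_1<\dots<\lambda_k<s_k$. Put $\nu_i=1-\lambda_i/s_i$. By [1, Theorem 3], the global minima are $W_1=W_2^\top=\mathrm{diag}(\pm\sqrt{\nu_i})\,U^\top$. We stack the weights as $W=[W_1,\,W_2^\top]\in\mathbb R^{k\times2m}$ and write $H$ for the Hessian at a global minimum $W^*$.

We identify a self-adjoint operator $Q$ with its quadratic form $Q[V]=\langle V,QV\rangle$. The largest eigenvalue of $PH$ is $\mu_{\max}(PH)$, and the ratio of its extreme eigenvalues is $\kappa(PH)$. This ratio governs the local rate of the update $W\leftarrow W-P\nabla\mathcal L$ with a tuned learning rate. We have $\kappa(M^{-1}H)\le\kappa$ exactly when a positive multiple of $M$ lies between $H$ and $\kappa H$. The symbol $\asymp$ denotes two-sided bounds up to constant factors.

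**Kronecker structure.** Let $A\otimes B$ be the map $V\mapsto AVB^\top$. Define

$$\mathcal S_r=\Big\{\sum_{t=1}^rA_t\otimes B_t:\ A_t,B_t\text{ symmetric}\Big\},\qquad \mathcal S=\bigcup_r\mathcal S_r .$$

The factors may be indefinite. If $Q\in\mathcal S_r$ and $C$ is any Kronecker product, possibly rectangular, then $C^\top QC\in\mathcal S_r$.

The class $\mathcal S$ contains the following preconditioners, applied to each layer separately or to both jointly:

- diagonal ones, as in Adam [2], and those with one block per latent unit;
- single products, as in K-FAC [3], Shampoo [4] and Muon [5];
- those that are diagonal in a product basis, as in EKFAC [6] and SOAP [7].

**The spectrum.** Like the bound of [1], our lower bounds weaken when the top eigenvalues nearly coincide. We state them for every spectrum through the effective dimension

$$K=\max_{1\le l<k}\ l\cdot\min\Big\{1,\sqrt{s_l/s_k-1}\Big\}.$$

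Taking $l=\lfloor k/2\rfloor$ shows that $K=\Theta(k)$ for each power law $s_i=i^{-\alpha}$ with $\alpha>0$. The same holds under the following assumption, which we use for the upper bounds.

**Assumption 1.** There are constants $c_1,c_2>0$ with $c_1/k\le(s_i-s_{i+1})/s_k\le c_2/k$ for all $i<k$. The lower inequality also holds for $i=k$.

## 3 Related work

Kunin et al. [8] showed that uniform $\ell_2$ regularization leaves an LAE with an orthogonal symmetry. Nested dropout [9], the loss of Oftadeh et al. [10] and objective (1) all break it. Siegel [11] and Gao et al. [12] optimize the condition number of related eigenvector objectives over their weights, with the metric held fixed. We optimize over the metric as well. Pashakhanloo and Zavatone-Veth [13] split the unregularized LAE Hessian into small blocks, and Appendix A is a computation of the same kind for (1).

Bamler and Mandt [14] and Bao et al. [1] accelerate symmetry breaking by adding explicit steps along the symmetry. Our results show that the usual preconditioners cannot replace such steps.

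Van Loan and Pitsianis [15] reduced Kronecker approximation to low-rank approximation by rearranging entries, an idea we use in Lemma 3. Koroko et al. [16] build two-term curvature models for neural networks. Voet [17] approximates both an operator and its inverse by short Kronecker sums. Li [18] gives certificates for the optimal condition number over single Kronecker products. Ma et al. [19] establish a benefit of Muon, and a lower bound for sign descent, in matrix factorization.

The closest obstruction we know is in [20], which observes that symmetric factors miss a component of the Fisher matrix and derives a floor on the Frobenius error. A constant relative Frobenius error is compatible with a constant condition number, so that floor does not imply our bounds.

Our basic identity (4) is borrowed from quantum information. It expresses invariance under partial transposition, a necessary condition for a real state to be separable [21, 22]. In that language, the ideal preconditioner resembles Werner's entangled antisymmetric state [23].

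## 4 Kronecker-structured preconditioners

We first describe the curvature at $W^*$. We then bound the condition number for a fixed $P\in\mathcal S$, and finally let $P$ vary during training.

### 4.1 Curvature at global minima

Let $E_{ij}$ denote the matrix units. Rotations and shears correspond to

$$e_{ij}=(E_{ij}-E_{ji})/\sqrt2,\qquad f_{ij}=(E_{ij}+E_{ji})/\sqrt2 .$$

**Lemma 1 (Latent curvature).** *The Hessian $H$ is positive definite. There are Kronecker products $\iota:\mathbb R^{k\times k}\to\mathbb R^{k\times2m}$ and $\pi:\mathbb R^{k\times2m}\to\mathbb R^{k\times k}$ such that $H_{\rm res}=\iota^\top H\iota$ and $G=(\pi H^{-1}\pi^\top)^{-1}$ both have the form*

$$Q[T]=\sum_iT_{ii}^2+\sum_{i<j}\frac{\beta_{ij}(T_{ij}+T_{ji})^2+2(\lambda_j-\lambda_i)\big(T_{ji}^2/\nu_j-T_{ij}^2/\nu_i\big)}{4\sigma_i\sigma_j}. \tag{2}$$

*For $H_{\rm res}$ we have $\beta_{ij}=s_i+s_j$. For $G$ we have $2s_j\le\beta_{ij}\le s_i+s_j$.*

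For $i<j$, substitution in (2) gives

$$Q[e_{ij}]=\frac{\sigma_j}{\sigma_i}\epsilon_{ij},\qquad Q[f_{ij}]=\frac{\beta_{ij}}{2\sigma_i\sigma_j}+Q[e_{ij}],\qquad \epsilon_{ij}:=\frac{\lambda_j-\lambda_i}{4s_j}\Big(\frac1{\nu_j}-\frac1{\nu_i}\Big)>0. \tag{3}$$

**Lemma 2 (Flat windows).** *For every $\Lambda$ and every integer $2\le w\le K$, there is a set $J$ of $w$ consecutive indices with $\epsilon_{ij}\le w^2/K^2$ for all $i<j$ in $J$.*

Both lemmas are proved in Appendix A.

### 4.2 The condition number remains quadratic

**Theorem 1 (Preconditioner Theorem).** *For every $\Lambda$ there is a nonzero $\xi\in\mathbb R^{k\times2m}$ such that every positive semidefinite $P\in\mathcal S$ satisfies*

$$P[\xi]\le\frac8{K^2}\,\mu_{\max}(PH)\,H^{-1}[\xi].$$

*In particular, $\kappa(PH)\ge K^2/8$ for every positive definite $P\in\mathcal S$.*

*Proof.* Any $\xi$ works if $K<2$, so assume $K\ge2$. Take $i<j$ from Lemma 2 with $w=2$. Write $e=e_{ij}$, $f=f_{ij}$ and $g_\pm=(E_{ii}\pm E_{jj})/\sqrt2$, and set $\xi=\pi^\top e$.

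Scale $P\ne0$ so that $\mu_{\max}(PH)=1$. Then $\bar P=\pi P\pi^\top$ lies in $\mathcal S$ and $0\preceq\bar P\preceq G^{-1}$. Write $\bar P=\sum_tA_t\otimes B_t$. Since the factors are symmetric,

$$\langle E_{ij},\bar PE_{ji}\rangle=\sum_t(A_t)_{ij}(B_t)_{ij}=\langle E_{ii},\bar PE_{jj}\rangle. \tag{4}$$

Equivalently, $\bar P[f]-\bar P[e]=\bar P[g_+]-\bar P[g_-]$. As $\bar P[g_+]\ge0$, we obtain

$$\bar P[e]\le\bar P[f]+\bar P[g_-]. \tag{5}$$

The plane spanned by $e$ and $f$ is invariant under $G$. Inverting this $2\times2$ block and using (3) gives $G^{-1}[f]/G^{-1}[e]=G[e]/G[f]\le\epsilon_{ij}$. Also $G^{-1}[g_-]=1\le G[e]\,G^{-1}[e]\le\epsilon_{ij}G^{-1}[e]$. Therefore

$$P[\xi]=\bar P[e]\le2\epsilon_{ij}G^{-1}[e]\le\frac8{K^2}H^{-1}[\xi].$$

The smallest eigenvalue of $PH$ is at most $P[\xi]/H^{-1}[\xi]$, which gives the last claim. ∎

### 4.3 Slow convergence with adaptive preconditioners

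The direction $\xi$ does not depend on $P$. An optimizer therefore cannot avoid it by switching among stable preconditioners.

**Theorem 2 (Adaptive lower bound).** *Fix $0<\tau\le1$. Every neighborhood of $W^*$ contains a point $W^{(0)}\ne W^*$ with the following property. Let $W^{(t+1)}=W^{(t)}-P_t\nabla\mathcal L(W^{(t)})$, where the $P_t\in\mathcal S$ are positive semidefinite, may depend arbitrarily on the iterates, and satisfy $\mu_{\max}(P_tH)\le2-\tau$. Then for all $t\le\tau K^2/64$,*

$$\mathcal L(W^{(t)})-\mathcal L(W^*)\ge\tfrac15\big(\mathcal L(W^{(0)})-\mathcal L(W^*)\big).$$

The hypothesis on $P_t$ is the usual stability limit on the learning rate, with margin $\tau$. The proof is in Appendix B.1.

## 5 Kronecker-structured curvature models

The inverse of a sum of Kronecker products need not belong to $\mathcal S$. Curvature models can thus escape Theorem 1, and this section determines by how much.

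### 5.1 Lower bound

**Theorem 3 (Curvature Model Theorem).** *For every $\Lambda$ and every positive definite $M\in\mathcal S_r$,*

$$\kappa(M^{-1}H)\ge\max\Big\{\frac{K^2}{16\,r},\ \frac{K^{2/3}}4\Big\}.$$

The proof rests on two costs of distinguishing rotations from shears.

**Lemma 3.** *Let $M\in\mathcal S_r$ be positive semidefinite on $\mathbb R^{w\times w}$. Suppose that $M[T]\ge\|T\|_F^2$ for symmetric $T$ and $M[T]\le\eta\|T\|_F^2$ for skew-symmetric $T$. Then*

$$\text{(a)}\quad r\ge\binom{w+1}2-4\eta^2\binom w2,\qquad\qquad\text{(b)}\quad M[I]\ge w+(1-\eta)\binom w2 .$$

*Proof of Theorem 3 (sketch).* A model with condition number $\kappa$ must distinguish rotations from shears on a window of $w\approx K/\sqrt\kappa$ units. By (a), this requires $r\gtrsim w^2$ terms. By (b), the model then overestimates the curvature of rescaling the whole window by a factor of order $w$, so $\kappa\gtrsim w$. Appendix B.2 proves the lemma and the theorem in full.

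### 5.2 A matching construction

**Theorem 4 (Tightness).** *Under Assumption 1, take $\lambda_i=s_k(k+i)/(4k)$. Then $\kappa(H)=O(k^2)$. Moreover, for every $r\ge1$ there is a positive definite $M\in\mathcal S_r$ with*

$$\kappa(M^{-1}H)=O\big(k^2/r+k^{2/3}\big).$$

*The constants depend only on $c_1$ and $c_2$.*

Together with Theorems 1 and 3, this establishes the table in the introduction. Additional terms help until $r$ is of order $k^{4/3}$, and afterwards gain only a constant factor.

*Proof (sketch).* We model the difference between rotation and shear only for pairs of units at distance less than $w$. One term per pair would require about $kw$ terms. Instead, pairs at distance $d$ share a term when their positions agree modulo $w+2d$, which requires $O(w^2)$ terms. Sharing creates spurious couplings. Because the moduli vary with $d$, the weight $(a,b)$ receives only $O(|a-b|/w)$ of them, and the larger rotation curvature of distant pairs absorbs the error. Appendix B.3 contains the full proof.

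### 5.3 Non-symmetric factors

The $k^{2/3}$ floor comes from the symmetry of the factors. The quadratic barrier for a bounded number of terms holds without it.

**Proposition 5.** *If a self-adjoint positive definite $M$ is a sum of $r$ arbitrary Kronecker products, then $\kappa(M^{-1}H)\ge K^2/(4(r+2)^2)$. In the setting of Theorem 4, some such $M$ achieves $O(1+k^2/r)$.*

The proof is in Appendix B.4.

## 6 Other symmetry-breaking objectives

### 6.1 Deterministic nested dropout

This objective is the expected reconstruction loss when only the first $b$ units are kept, for a random $b$ with full support on $\{1,\dots,k\}$ [1, 9]. Let $p_i=\Pr(b\ge i)$. We tie $W_1=W_2^\top$ to remove the exact rescaling symmetry, and let $H_{\rm ND}$ be the Hessian at $W_1=U^\top$.

**Theorem 6.** *Suppose that Assumption 1 holds and $p_{\lfloor k/2\rfloor}=\Omega(1)$. Then all positive definite $P\in\mathcal S$ and $M\in\mathcal S_r$ satisfy $\kappa(PH_{\rm ND})=\Omega(k^2)$ and $\kappa(M^{-1}H_{\rm ND})=\Omega(k^2/r+k^{2/3})$.*

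This includes the uniform prior, which corresponds to the loss of [10]. The proof is in Appendix B.5.

### 6.2 Weakly broken rotation symmetry in general models

Consider any model with parameters $(W,\theta)$, where $W$ has $k\ge2$ rows. Suppose that its loss is invariant under $W\mapsto OW$ for orthogonal $O$, and that a perturbation of strength $\epsilon$ breaks this symmetry. We formalize the nondegenerate case as follows.

**Assumption 2.** As $\epsilon\to0$, the Hessians satisfy $H_\epsilon\asymp H_0+\epsilon I$. Here $H_0\succeq0$ has kernel $\{(\Omega W_0,0):\Omega^\top=-\Omega\}$ for some $W_0$ of rank $k$.

Call a positive definite operator *$r$-structured* if its $(W,W)$ block lies in $\mathcal S_r$. Its other blocks are unrestricted.

**Theorem 7 (Sharp threshold).** *Under Assumption 2, with the model fixed and $\epsilon\to0$:*

1. *The infimum of $\kappa(PH_\epsilon)$ over $r$-structured $P$ is $\Theta(1/\epsilon)$ for every $r$.*
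2. *The infimum of $\kappa(M^{-1}H_\epsilon)$ over $r$-structured $M$ is $\Theta(1/\epsilon)$ if $r<\binom{k+1}2$, and $\Theta(1)$ otherwise.*

Expanding the left factors in a basis of the symmetric matrices shows that $\mathcal S=\mathcal S_{k(k+1)/2}$. Hence no proper truncation of the sum suffices. The proof is in Appendix B.6.

## 7 Conclusion

The ill-conditioning found in [1] survives every preconditioner assembled from symmetric Kronecker products. Inverting a curvature model with $r$ terms improves it to exactly the order $k^2/r+k^{2/3}$ under Assumption 1. This happens even though, in the principal basis, the Hessian splits into blocks of size at most four.

The results are local, and Theorem 2 does not cover momentum or steps beyond the stability limit. The construction in Theorem 4 uses the principal basis, so it certifies the lower bound without providing a practical algorithm. The exact dependence on $r$ in Proposition 5 remains open.

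## Broader Impact

This is a mathematical study of optimization methods, and we foresee no direct societal consequences.

## Appendix A. Curvature of the regularized LAE

### A.1 Proof of Lemma 1

Sign changes of the units and orthogonal changes of the input basis preserve $\mathcal S_r$. We may therefore assume that $\Sigma=\mathrm{diag}(s_a)$ and $W_1=W_2^\top=R=[\mathrm{diag}(\rho_i),\,0]$, where $\rho_i=\sqrt{\nu_i}$. Differentiating (1) twice along $V=[V',V'']$ gives

$$H[V]=\big\|(R^\top V'+V''^\top R)\Sigma^{1/2}\big\|_F^2-2\,\mathrm{Tr}\big((I-R^\top R)\Sigma V'^\top V''\big)+\sum_{i,a}\lambda_i\big(V_{ia}'^2+V_{ia}''^2\big),$$

where $(I-R^\top R)\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_k,s_{k+1},\dots,s_m)$. Write the first $k$ columns of $V'$ and $V''$ as $Z+N$ and $Z-N$. Then $H$ is a sum of three kinds of blocks in disjoint variables.

**Tail blocks.** For $i\le k<a$, the block is

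$$(\nu_is_a+\lambda_i)V_{ia}'^2-2s_aV'_{ia}V''_{ia}+s_iV_{ia}''^2. \tag{6}$$

Its determinant is $(s_i-s_a)(s_a+\lambda_i)>0$, so it is positive definite. Each of its four monomials has a coefficient that factors into a function of $i$ and a function of $a$. The sum $H_{\rm tail}$ of these blocks therefore lies in $\mathcal S_4$.

**Scaling blocks.** For $i\le k$, the block is

$$4s_i\nu_iZ_{ii}^2+4\lambda_iN_{ii}^2. \tag{7}$$

**Pair blocks.** For $i<j\le k$, put $\delta=\lambda_j-\lambda_i$, $u=\rho_iZ_{ij}+\rho_jZ_{ji}$ and $v=\rho_iN_{ij}-\rho_jN_{ji}$. The block is

$$s_j(u+v)^2+s_i(u-v)^2+2(\lambda_i+\lambda_j)(N_{ij}^2+N_{ji}^2)+2\delta(Z_{ji}^2-Z_{ij}^2). \tag{8}$$

The first three terms sum to $(s_i+s_j)u^2$ at $N=0$, and to at least $2s_ju^2$ for every $N$. By homogeneity, their minimum over $N$ is $\beta_{ij}u^2$ for some $\beta_{ij}\in[2s_j,s_i+s_j]$.

Define $T$ by $Z_{ij}=\omega_i\omega_j\rho_jT_{ij}$, where $\omega_i^2=1/(2\sigma_i\nu_i)$. Let $\pi$ send $V$ to $T$. Let $\iota$ send $T$ to the corresponding $V$ with $N=0$ and zero tail. Both maps are Kronecker products. We have

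$$u^2=\frac{(T_{ij}+T_{ji})^2}{4\sigma_i\sigma_j},\qquad Z_{ij}^2=\frac{T_{ij}^2}{4\sigma_i\sigma_j\nu_i}.$$

Hence both $H[\iota T]$ and $\min\{H[V]:\pi V=T\}$ have the form (2), with the stated coefficients.

The numerator in (2), viewed as a form in $(T_{ij},T_{ji})$, has a positive diagonal entry. Using $\beta_{ij}\ge2s_j$, its determinant is

$$\frac{2\delta}{\nu_i\nu_j}\big(\beta_{ij}(\nu_i-\nu_j)-2\delta\big)\ \ge\ \frac{4\delta\lambda_i(s_i-s_j)}{\nu_i\nu_js_i}\ >\ 0. \tag{9}$$

So the $N$-part of (8) and its Schur complement are both positive definite, and $H\succ0$. The standard identity $\min\{H[V]:\pi V=T\}=(\pi H^{-1}\pi^\top)^{-1}[T]$ completes the proof. ∎

### A.2 Proof of Lemma 2

Let $l$ attain the maximum defining $K$, and put $\gamma=s_l/s_k-1$. Then $w\le K\le l$ and $K^2\le\gamma l^2$. For $i\le l$, the sequences

$$x_i=\lambda_i/s_k,\qquad y_i=\gamma(1/\nu_i-1)=\gamma\lambda_i/(s_i-\lambda_i)$$

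are increasing and lie in $(0,1)$. The set $\{1,\dots,l\}$ contains $\lfloor l/w\rfloor\ge l/(2w)$ disjoint windows of $w$ consecutive indices. On one of them, $x+y$ increases by at most $4w/l$. For $i<j$ in that window,

$$\epsilon_{ij}\le\frac{(x_j-x_i)(y_j-y_i)}{4\gamma}\le\frac{(4w/l)^2}{16\gamma}\le\frac{w^2}{K^2}.\qquad∎$$

## Appendix B. Deferred proofs

### B.1 Proof of Theorem 2

Put $\tilde P_t=H^{1/2}P_tH^{1/2}$, and let $z_0$ be the unit vector along $H^{-1/2}\xi$. Theorem 1 gives $\tilde P_t[z_0]\le16/K^2$.

Consider first the linear recursion $z_{t+1}=(I-\tilde P_t)z_t$. Since $0\preceq\tilde P_t\preceq(2-\tau)I$,

$$\|z_t\|^2-\|z_{t+1}\|^2=(2\tilde P_t-\tilde P_t^2)[z_t]\ge\tau\tilde P_t[z_t].$$

Thus $\sum_t\tilde P_t[z_t]\le1/\tau$. Two applications of Cauchy–Schwarz give

$$|\langle z_0,z_t-z_0\rangle|\le\sum_{j<t}\sqrt{\tilde P_j[z_0]\,\tilde P_j[z_j]}\le\frac4K\sqrt{t/\tau}.$$

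For $t\le\tau K^2/64$ this is at most $1/2$, so $\|z_t\|^2\ge1/4$.

Now start the true iteration at $W^*+\zeta H^{-1/2}z_0$ with $\zeta>0$. The vectors $y_t=H^{1/2}(W^{(t)}-W^*)$ satisfy $y_{t+1}=(I-\tilde P_t)y_t+O(\|y_t\|^2)$ near zero. The constant is uniform over all permitted $P_t$, because $\|\tilde P_t\|\le2$.

Define $z_t$ using the same realized sequence $P_t$. Since $\|I-\tilde P_t\|\le1$, induction over the finite horizon gives $y_t=\zeta z_t+O(\zeta^2)$ uniformly. The excess loss is therefore $\frac12\zeta^2\|z_t\|^2+O(\zeta^3)$. The claim follows for all sufficiently small $\zeta$. ∎

### B.2 Proof of the Curvature Model Theorem

*Proof of Lemma 3.* (a) Write $M=\sum_tA_t\otimes B_t$, and set

$$c_{ij,ab}=\langle E_{ia},ME_{jb}\rangle=\sum_t(A_t)_{ij}(B_t)_{ab}.$$

Define a $w^2\times w^2$ matrix $D$, with rows indexed by $(i,j)$ and columns by $(a,b)$, by

$$D_{ij,ab}=\langle e_{ia},Me_{jb}\rangle=\tfrac12\big(c_{ij,ab}+c_{ab,ij}-c_{ib,aj}-c_{aj,ib}\big).$$

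Here $e_{ii}=0$ and $e_{ai}=-e_{ia}$. The compression of $M$ to the skew-symmetric matrices has $\binom w2$ eigenvalues, all in $[0,\eta]$. Consequently,

$$\|D\|_F^2=4\sum_{i<a,\ j<b}\langle e_{ia},Me_{jb}\rangle^2\le4\eta^2\binom w2 .$$

For symmetric $T$, the formula for $D$ gives

$$\sum_{i,j,a,b}D_{ij,ab}T_{ij}T_{ab}=\sum_t\langle A_t,T\rangle\langle B_t,T\rangle-\sum_t\mathrm{Tr}(A_tTB_tT),$$

and the last sum equals $M[T]$. The symmetric matrices orthogonal to every $A_t$ form a subspace of dimension at least $\binom{w+1}2-r$. Each unit vector $T$ in this subspace has $\langle T,DT\rangle=-M[T]\le-1$. Summing squares over an orthonormal basis gives $\|D\|_F^2\ge\binom{w+1}2-r$, which proves (a).

(b) For $i\ne j$, identity (4) applied to $M$ gives

$$\langle E_{ii},ME_{jj}\rangle=\tfrac12\big(M[f_{ij}]-M[e_{ij}]\big)\ge\tfrac12(1-\eta).$$

Also $M[E_{ii}]\ge1$. Summing over all $i$ and $j$ proves (b). ∎

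*Proof of Theorem 3.* Put $\kappa=\kappa(M^{-1}H)\ge1$ and scale $M$ so that $H\preceq M\preceq\kappa H$. Let $w=\lfloor K/(2\sqrt\kappa)\rfloor$. If $w\le1$, then $\kappa^{3/2}\ge\sqrt\kappa>K/4$, which implies both bounds.

Otherwise take $J$ from Lemma 2, and let $M_J\in\mathcal S_r$ be the restriction of $\iota^\top M\iota$ to matrices supported on $J\times J$. By (2) and (3), on these matrices $H_{\rm res}[T]\ge\|T\|_F^2$ for symmetric $T$, and $H_{\rm res}[T]\le(w^2/K^2)\|T\|_F^2$ for skew-symmetric $T$. Since $\kappa w^2/K^2\le1/4$, Lemma 3 applies to $M_J$ with $\eta=1/4$.

Part (a) gives

$$r\ge\frac{3w^2+5w}8\ge\frac{(w+1)^2}4>\frac{K^2}{16\kappa}.$$

The identity matrix on $J$ has $H_{\rm res}[I_J]=w$, so $M_J[I]\le\kappa w$. Part (b) then gives

$$\kappa\ge1+\tfrac38(w-1)\ge\tfrac38(w+1)>\frac{3K}{16\sqrt\kappa}.$$

Hence $\kappa^{3/2}>K/8$, that is, $\kappa>K^{2/3}/4$. ∎

### B.3 Proof of Theorem 4

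On $\mathbb R^{k\times k}$, define

$$\Delta[T]=\sum_{i,j}(i-j)^2T_{ij}^2,\qquad H_\star[T]=\sum_iT_{ii}^2+\sum_{i<j}(T_{ij}+T_{ji})^2+\frac{\Delta[T]}{k^2}.$$

We first reduce the problem to $H_\star$, and then approximate $H_\star$.

**Lemma 4.** *In the setting of Theorem 4, normalized so that $s_k=1$, and in the coordinates of Appendix A.1,*

$$H[V]\asymp H_\star[T]+\|N\|_F^2+H_{\rm tail}[V].$$

*Proof.* For $i\le k$, the numbers $s_i,\lambda_i,\nu_i$ are bounded above and below by positive constants. This handles the scaling blocks.

Fix $i<j$ and put $h=(j-i)/k$. Then $\delta=h/4$, $s_i-s_j\asymp h$ and $\nu_i-\nu_j=O(h)$. Let $G_{ij}$ be the block of $G$ in the basis $(f,e)=(f_{ij},e_{ij})$. By (3) and (9),

$$G[f]\asymp1,\qquad G[e]=O(h^2),\qquad\det G_{ij}=\Omega(h^2).$$

Thus $G[e]\asymp h^2$, and the determinant is comparable to the product of the diagonal entries. A positive definite $2\times2$ matrix with this property is comparable to its diagonal. Therefore

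$$G_{ij}[xf+ye]\asymp x^2+h^2y^2\asymp H_\star[xf+ye].$$

Completing the square in $\mathbf n=(N_{ij},N_{ji})$ writes (8) as $G_{ij}+C[\mathbf n-u\mathbf n_0]$, with $C\asymp I$ and $\|\mathbf n_0\|=O(1)$. Since $u^2=O(x^2)=O(G_{ij})$, this is comparable to $G_{ij}+\|\mathbf n\|^2$. Summing over the blocks proves the lemma. ∎

**Lemma 5.** *For every integer $1\le w\le k$ there is $M_w\in\mathcal S_{2w^2+3}$ with*

$$\tfrac14H_\star\preceq M_w\preceq\max\{w+1,\ 10k^2/w^2\}\,H_\star .$$

*Proof.* **Construction.** Let $\phi(x)=\max\{1-|x|/w,0\}$ be the Fejér weights. Put $\psi_0(x)=\phi(x)+\mathbf 1_{x=0}$, and let $\psi$ be the $2w$-periodic function that agrees with $\psi_0$ on $[-w,w]$. For $1\le d<w$ and each residue $c$ modulo $w+2d$, define

$$F_{i,d}=E_{i,i+d}+E_{i+d,i},\qquad A_{d,c}=\sum_{\substack{1\le i\le k-d\\ i\equiv c\ (\mathrm{mod}\ w+2d)}}F_{i,d}.$$

Set

$$M_w[T]=\sum_{i,j}\psi(i-j)T_{ij}^2+\sum_{d,c}\phi(d)\,(A_{d,c}\otimes A_{d,c})[T]+\frac5{w^2}\Delta[T]. \tag{10}$$

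Grouping $i$ by its residue modulo $2w$ writes the first sum as $2w$ products of diagonal matrices. The second sum has $\sum_{d=1}^{w-1}(w+2d)=2w(w-1)$ terms. Expanding $(i-j)^2$ shows that $\Delta\in\mathcal S_3$. The total is $2w^2+3$.

**Main part.** Direct computation gives

$$(F_{i,d}\otimes F_{j,d})[T]=2T_{ij}T_{i+d,j+d}+2T_{i,j+d}T_{i+d,j}. \tag{11}$$

Keep only $\psi_0$ in the first sum of (10), and only the terms (11) with $i=j$ in the second. These add up to

$$M^\circ[T]=\sum_iT_{ii}^2+\sum_{i<j}\phi(j-i)(T_{ij}+T_{ji})^2+\sum_{i,j}\phi(i-j)T_{ii}T_{jj}.$$

The last sum equals $\frac1w\sum_{a\in\mathbb Z}\big(\sum_{a<i\le a+w}T_{ii}\big)^2$, where $T_{ii}=0$ outside $1\le i\le k$. It therefore lies between $0$ and $w\sum_iT_{ii}^2$.

**Error from periodicity.** The difference $\psi(x)-\psi_0(x)$ is nonnegative and vanishes for $|x|\le w$. It is at most $1$ for $|x|<2w$, and at most $2$ everywhere. So it is at most $x^2/w^2$, and its contribution to (10) lies between $0$ and $\Delta/w^2$.

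**Error from shared terms.** The remaining terms (11) have $i-j=q(w+2d)$ for a nonzero integer $q$. Each has absolute value at most the sum of the four squares $T_{ab}^2$ with $a=i+\alpha d$, $b=j+\alpha'd$ and $\alpha,\alpha'\in\{0,1\}$. We count how often a fixed pair $(a,b)$ occurs. Necessarily,

$$a-b=qw+(2q+\alpha-\alpha')d .$$

The coefficient of $d$ is nonzero and has the sign of $q$. Hence $q$ has the sign of $a-b$, and $1\le|q|\le|a-b|/w$. Moreover, $(q,\alpha,\alpha')$ determines $d$, and then $i$ and $j$. The number of occurrences is thus at most

$$4\lfloor|a-b|/w\rfloor\le4(a-b)^2/w^2.$$

As $0\le\phi\le1$, these terms contribute at most $4\Delta/w^2$ in absolute value.

**Combining the bounds.** We have shown that

$$M^\circ+\Delta/w^2\preceq M_w\preceq M^\circ+10\Delta/w^2 .$$

The upper bound of the lemma follows immediately. For the lower bound, split $\Delta/w^2$ into two halves. One half is at least $\Delta/(2k^2)$. The other is at least $\sum_{i<j}\frac{(j-i)^2}{4w^2}(T_{ij}+T_{ji})^2$. Since $\phi(d)+d^2/(4w^2)\ge1/4$ for all $d$, we conclude that $M_w\succeq H_\star/4$. ∎

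*Proof of Theorem 4.* Normalize $s_k=1$. Each tail block (6) has trace $O(1)$ and determinant $\Omega(1/k)$. Together with Lemma 4, this places every eigenvalue of $H$ between $\Omega(k^{-2})$ and $O(1)$. Hence $\kappa(H)=O(k^2)$, and $M=I$ handles $r<10$.

For $r\ge10$, take $w=\min\{\lfloor\sqrt{(r-8)/2}\rfloor,\lfloor k^{2/3}\rfloor\}$ and

$$M[V]=M_w[\pi V]+\|N\|_F^2+H_{\rm tail}[V].$$

This uses at most $(2w^2+3)+1+4\le r$ terms. Lemmas 4 and 5 give

$$\kappa(M^{-1}H)=O(w+k^2/w^2)=O(k^2/r+k^{2/3}).\qquad∎$$

### B.4 Proof of Proposition 5

Define $\kappa$ and $w$ as in the proof of Theorem 3. If $w\le1$, then $\kappa>K^2/16$ and the lower bound holds. Otherwise form $M_J=\sum_tA_t\otimes B_t$ as before, now with arbitrary factors.

Suppose that $r\le w-2$, and fix a unit vector $x\in\mathbb R^w$. There is a unit vector $y\perp x$ with $x^\top A_ty=0$ for all $t$. Then $\langle xy^\top,M_J(yx^\top)\rangle=0$, so

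$$2\le M_J[xy^\top+yx^\top]=M_J[xy^\top-yx^\top]\le\tfrac12,$$

a contradiction. Thus $r+2\ge w+1>K/(2\sqrt\kappa)$, which is the lower bound.

For the upper bound, let $C_{d,c}$ be the strictly upper triangular part of $A_{d,c}$. In (10), replace $A_{d,c}\otimes A_{d,c}$ by $C_{d,c}\otimes C_{d,c}^\top+C_{d,c}^\top\otimes C_{d,c}$. This deletes the first monomial in (11), so the last sum in $M^\circ$ becomes $\sum_iT_{ii}^2$. The error estimates remain valid. We obtain condition number $O(k^2/w^2)$ with $O(w^2)$ terms for every $w\le k$. As before, $M=I$ handles bounded $r$. ∎

### B.5 Proof of Theorem 6

Normalize $s_k=1$. Formulas (6)–(8) remain valid for $\Lambda=0$. Apply them with $b$ units and a tied perturbation $V'=V''=T\in\mathbb R^{k\times m}$, and average over $b$:

$$\begin{aligned}H_{\rm ND}[T]={}&\sum_i4p_is_iT_{ii}^2+\sum_{i\le k<a}p_i(s_i-s_a)T_{ia}^2\\&+\sum_{i<j\le k}\Big[p_j(s_i+s_j)(T_{ij}+T_{ji})^2+(p_i-p_j)(s_i-s_j)T_{ij}^2\Big].\end{aligned}$$

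Let $l=\lfloor k/2\rfloor$ and $2\le w\le l$. As in Appendix A.2, some window $J\subset\{1,\dots,l\}$ of $w$ consecutive indices has $p_i-p_j\le2w/l$ throughout. Assumption 1 gives $s_i-s_j\le c_2w/k$ there. For $T$ supported on $J\times J$, it follows that $H_{\rm ND}[T]\asymp\|T\|_F^2$ if $T$ is symmetric, and $H_{\rm ND}[T]=O(w^2/k^2)\|T\|_F^2$ if $T$ is skew-symmetric.

For the first claim, take $w=2$ and scale $P$ so that $P\preceq H_{\rm ND}^{-1}$. The plane spanned by $e$ and $f$ is invariant, as are the lines through $E_{ii}$ and $E_{jj}$. As in Theorem 1, both $H_{\rm ND}^{-1}[f]$ and $H_{\rm ND}^{-1}[g_-]$ are $O(k^{-2})H_{\rm ND}^{-1}[e]$. Inequality (5) gives the claim.

For the second claim, rescale $H_{\rm ND}$ by a constant so that it is at least $\|T\|_F^2$ on symmetric $T$ supported on $J\times J$. On skew-symmetric $T$ it is then at most $(w^2/K'^2)\|T\|_F^2$, for some $K'=\Theta(k)$ with $K'\le l$. Also $H_{\rm ND}[I_J]=O(w)$. These are the only properties used in the proof of Theorem 3, which applies with $K'$ in place of $K$ and a constant-factor loss. ∎

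### B.6 Proof of Theorem 7

Multiplying $W$ on the right by a fixed invertible matrix preserves both the structure and Assumption 2. We may thus take $W_0=[I,0]$. Let $T$ be the first $k$ columns of a perturbation of $W$, and let $y$ collect all other coordinates. Positive semidefinite forms with the same kernel are comparable, so for $\epsilon\le1$,

$$H_\epsilon\asymp\bar H:=\big\|\tfrac12(T+T^\top)\big\|_F^2+\epsilon\big\|\tfrac12(T-T^\top)\big\|_F^2+\|y\|^2 .$$

It suffices to treat $\bar H$. The identity operator attains condition number $1/\epsilon$.

If $P$ is structured and $\bar H^{-1}\preceq P\preceq\kappa\bar H^{-1}$, then (5) applied to its $(T,T)$ block gives $1/\epsilon\le2\kappa$. This proves part 1.

Suppose next that $M$ is $r$-structured, $r<\binom{k+1}2$ and $\bar H\preceq M\preceq\kappa\bar H$. Lemma 3(a), with $w=k$ and $\eta=\kappa\epsilon$, gives $4\kappa^2\epsilon^2\binom k2\ge1$. Hence $\kappa=\Omega(1/\epsilon)$.

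Finally, take

$$M=\bar H+\tfrac{1-\epsilon}2(\mathrm{Tr}\,T)^2=\tfrac{1+\epsilon}2\|T\|_F^2+\tfrac{1-\epsilon}2\big(\mathrm{Tr}(T^2)+(\mathrm{Tr}\,T)^2\big)+\|y\|^2 .$$

We have

$$\mathrm{Tr}(T^2)+(\mathrm{Tr}\,T)^2=\tfrac12\sum_{i,j}\big((E_{ij}+E_{ji})\otimes(E_{ij}+E_{ji})\big)[T],$$

so the $(W,W)$ block of $M$ lies in $\mathcal S=\mathcal S_{k(k+1)/2}$. Since $(\mathrm{Tr}\,T)^2\le k\sum_iT_{ii}^2$, we have $\bar H\preceq M\preceq(1+k/2)\bar H$. This bound does not depend on $\epsilon$, which completes part 2. ∎
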